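# An Elementary Analysis of the Sparse FFT for Functions with Short Frequency Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bittens' deterministic sparse FFT recovers a trigonometric polynomial of bandwidth $N$ whose frequencies lie in an unknown interval of known length $B$. We give a short proof that, for exact data and in exact arithmetic, it is correct, uses $\mathcal O\big(B\frac{\log^2 (N/B)}{\log\log (N/B)}\big)$ samples, and can be executed in $\mathcal O\big(B\log B\frac{\log^2 (N/B)}{\log\log (N/B)}\big)$ operations. The original analysis quotes three asymptotic formulas of the strength of the prime number theorem. We replace them by one elementary lemma, which we prove in full. With a general-purpose FFT as subroutine, we obtain the runtime bound when $\log\log(N/B)=\mathcal O(\log B)$, a condition that the original calculation also needs. Computing each transform from at most two radix-2 FFTs removes this condition.

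**Keywords.** deterministic sparse FFT, short frequency support, Chinese Remainder Theorem, Chebyshev's estimate

**AMS Subject Classification.** 65T50, 42A16, 11A41

## 1 Introduction

A trigonometric polynomial of bandwidth $N$ can be recovered from $N$ samples by the fast Fourier transform (FFT). Far fewer samples suffice if only a few frequencies occur. Iwen [5] gave a deterministic method for $B$ arbitrary frequencies. It reads off their residues from short discrete Fourier transforms (DFTs) and combines them with the Chinese Remainder Theorem, at a cost that is quadratic in $B$ up to logarithmic factors.

Bittens [1] adapted this method to frequencies lying in an interval of length $B$. Her main result [1, Theorem 3.5] states that the resulting algorithm, Algorithm 1 below, is correct, with runtime and sampling complexity

$$
\mathcal O\left(B\log B\cdot\frac{\log^2\frac NB}{\log\log\frac NB}\right)
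\qquad\text{and}\qquad
\mathcal O\left(B\cdot\frac{\log^2\frac NB}{\log\log\frac NB}\right). \tag{1}
$$

Other algorithms exist for this setting. Plonka and Wannenwetsch [9] recover a vector of length $N=2^J$ with short support from exact Fourier data in $\mathcal O(B\log B)$ operations, choosing samples adaptively. Lawlor, Wang and Christlieb [7] and, independently, Hassanieh, Indyk, Katabi and Price [4] identify an isolated frequency from the phase change caused by shifting the samples. Several intervals and more general supports are treated in [2].

The subject of this paper is the proof of (1) for Algorithm 1 itself. The algorithm uses the first odd primes $t_1,\dots,t_L$, stopping when their product reaches $N/B$. The proof in [1] quotes three asymptotic formulas from Iwen and Spencer [6]: one for the largest prime, one for $\sum p$ and one for $\sum p\log p$. The first is a form of the prime number theorem with the error term of de la Vallée Poussin. The proof also uses FFTs of arbitrary length.

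We need none of these results. The stopping rule already bounds $\sum\log t_l$, and $t_l/\log t_l$ increases with $l$. So it suffices to know that $t_L=\mathcal O(\log(N/B))$, and this follows in a few lines from the classical integral argument of Gelfond and Shnirelman, also found by Nair [8]. The only fast transform we need is the radix-2 FFT.

We also settle a point in the runtime estimate. The calculation in [1] arrives at

$$
\mathcal O\left(B\log^2\frac NB\left(1+\frac{\log B}{\log\log\frac NB}\right)\right) \tag{2}
$$

and then drops the summand $1$. That step requires $\log\log(N/B)=\mathcal O(\log B)$, which fails, for example, if $B$ is fixed and $N\to\infty$. We prove (2) for a general-purpose FFT. We prove (1) without any such condition by evaluating the same DFTs in a way that uses the short support and the exactness of the data. This evaluation rests on the phase shift idea of [4, 7], and it changes neither the samples, nor the transforms, nor the output. The individual tools are therefore known, and our contribution is the shorter analysis that they yield.

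In §2 we fix the notation and evaluate the required DFTs. In §3 we recall the algorithm and prove the theorem, and §4 contains concluding comments.

## 2 Preliminaries and Technical Background

### 2.1 Preliminaries

Let $B\le N$ be positive integers, let $\Omega:=\{-\lceil N/2\rceil+1,\dots,\lfloor N/2\rfloor\}$, and let $I\subseteq\Omega$ be an unknown set of $B$ consecutive integers. We consider

$$
f(x)=\sum_{\omega\in I}c_\omega e^{i\omega x}, \tag{3}
$$

where the $c_\omega\in\mathbb C$ are allowed to vanish, and we put $c_\omega:=0$ for $\omega\in\mathbb Z\setminus I$. Given $\varepsilon>0$, a frequency $\omega$ is *energetic* if $|c_\omega|>\varepsilon$.

Samples and arithmetic are exact. We charge unit cost for a sample, an arithmetical operation or a comparison, and roots of unity are available as usual for the FFT. The radix-2 FFT [3] computes a DFT of length $s=2^\alpha\ge2$ in $\mathcal O(s\log s)$ operations.

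The expressions in (1) degenerate for $B=1$ and for small $N/B$. To include these cases we write, with natural logarithms,

$$
\beta:=\max\{1,\log B\},\qquad \lambda:=\max\left\{3,\log\frac NB\right\}.
$$

The bounds (1) then read $\mathcal O(B\beta\lambda^2/\log\lambda)$ and $\mathcal O(B\lambda^2/\log\lambda)$. All implied constants are absolute.

For $M\in\mathbb N$ and $\delta\in\mathbb R$ let $\mathbf A_{M,\delta}:=\big(f(2\pi j/M+\delta)\big)_{j=0}^{M-1}$ and $\mathbf A_M:=\mathbf A_{M,0}$. We regard the DFT of this vector as an $M$-periodic function of $k\in\mathbb Z$. Inserting (3) and summing the geometric series gives the aliasing formula

$$
\widehat{A}_{M,\delta}(k):=\frac1M\sum_{j=0}^{M-1}f\Big(\frac{2\pi j}M+\delta\Big)e^{-2\pi ijk/M}
=\sum_{\substack{\omega\in I\\ \omega\equiv k \bmod M}}c_\omega e^{i\omega\delta}. \tag{4}
$$

If $M\ge B$, the last sum has at most one term.

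### 2.2 Evaluation of the Discrete Fourier Transforms

**Lemma 2.1.** *Let $f$ be as in (3), let $s>B$ be a power of 2, and let $t\ge2$ be an integer. Then $\widehat{\mathbf A}_{ts}$ can be computed from $\mathbf A_{ts}$ by two FFTs of length $s$ and $\mathcal O(ts)$ further operations.*

*Proof.* Put $\delta:=2\pi/(ts)$. Both $\mathbf A_s$ and $\mathbf A_{s,\delta}$ are subvectors of $\mathbf A_{ts}$, so it suffices to show that

$$
\widehat A_{ts}(k)=
\begin{cases}
\widehat A_s(k), & \text{if } \widehat A_{s,\delta}(k)=e^{ik\delta}\widehat A_s(k),\\
0, & \text{otherwise.}
\end{cases}
$$

If no $\omega\equiv k \bmod s$ has $c_\omega\ne0$, both sides vanish by (4). Otherwise this $\omega$ is unique, $\widehat A_s(k)=c_\omega$ and $\widehat A_{s,\delta}(k)=c_\omega e^{i\omega\delta}$. The condition then says that $\omega\equiv k\bmod ts$, and the claim is (4) with $M=ts$ and no shift. $\square$

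## 3 Recovery of Functions with Short Frequency Support

### 3.1 The Algorithm

Let $t_0:=1$ and let $t_1=3,\ t_2=5,\dots$ be the odd primes. The following is Algorithm 1 of [1], with its lines grouped into five steps. We take $L=1$ in the boundary case $B=N$, so that the transform used in the last step is always available.

> **Algorithm 1** (Bittens [1])
>
> **Input:** $f$, $B$, $N$, $\varepsilon$.
>
> 1. Set $s:=2^{\lfloor\log_2B\rfloor+1}$. Find $t_1,\dots,t_L$, where $L\ge1$ is minimal with $Bt_1\cdots t_L\ge N$.
> 2. For $l=0,\dots,L$, sample $\mathbf A_{t_ls}$ and compute $\widehat{\mathbf A}_{t_ls}$.
> 3. Choose $r_0\in\{0,\dots,s-1\}$ maximizing $|\widehat A_s(r_0)|$. For $l=1,\dots,L$, choose $b\in\{0,\dots,t_l-1\}$ minimizing $|\widehat A_s(r_0)-\widehat A_{t_ls}(r_0+bs)|$, and set $r_l:=(r_0+bs)\bmod t_l$.
> 4. Set $\tilde\omega:=r_0$ and $n:=s$. For $l=1,\dots,L$, find $u$ with $un\equiv1\bmod t_l$ by the extended Euclidean algorithm, and update
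> $$\tilde\omega\leftarrow\tilde\omega+n\big((r_l-\tilde\omega)u\bmod t_l\big),\qquad n\leftarrow t_ln.$$
> Finally, replace $\tilde\omega$ by the least integer that is congruent to it modulo $n$ and not smaller than $\min\Omega$.
> 5. For each integer $\omega$ with $|\omega-\tilde\omega|<B$ and $|\widehat A_{3s}(\omega)|>\varepsilon$, output the pair $(\omega,\widehat A_{3s}(\omega))$.

### 3.2 Runtime and Sample Bounds

The next lemma contains everything we need about the size of the primes.

**Lemma 3.1.** *The primes chosen in step 1 satisfy*

$$
t_L=\mathcal O(\lambda)\qquad\text{and}\qquad T:=\sum_{l=0}^Lt_l=\mathcal O\Big(\frac{\lambda^2}{\log\lambda}\Big).
$$

*Proof.* Write $t:=t_L=2m+1$, $P:=t_1\cdots t_L$ and $D:=\operatorname{lcm}(1,\dots,t)$. The minimality of $L$ gives $P\le tN/B\le te^\lambda$.

The integral $\int_0^1y^m(1-y)^m\,dy$ lies in $(0,4^{-m}]$. Expanding the integrand shows that it is an integer multiple of $1/D$. Hence $D\ge4^m=2^{t-1}$.

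On the other hand, each prime $p\le t$ contributes to $D$ its largest power not exceeding $t$. This power is $p$ itself unless $p\le\sqrt t$, and the product of all primes up to $t$ is $2P$. Therefore

$$
2^{t-1}\le D\le 2P\,t^{\sqrt t}\le 2\,t^{\sqrt t+1}e^\lambda .
$$

Since $(\sqrt t+1)\log t=o(t)$, taking logarithms gives $t\le C\lambda$ with an absolute constant $C\ge1$.

Finally, $y/\log y$ increases for $y\ge3$, so

$$
\sum_{l=1}^Lt_l=\sum_{l=1}^L\frac{t_l}{\log t_l}\,\log t_l
\le\frac{C\lambda}{\log(C\lambda)}\,\log P
\le\frac{C\lambda}{\log\lambda}\,(\lambda+\log t)
=\mathcal O\Big(\frac{\lambda^2}{\log\lambda}\Big).\qquad\square
$$

We can now prove [1, Theorem 3.5].

**Theorem 3.2.** *Let $1\le B\le N$, let $\varepsilon>0$, and let $f$ be as in (3). With exact samples and exact arithmetic, Algorithm 1 returns precisely the energetic frequencies of $f$ and their Fourier coefficients. It uses*

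$$
\mathcal O\Big(B\,\frac{\lambda^2}{\log\lambda}\Big)
$$

*samples. If the transforms in step 2 are computed by the radix-2 FFT and Lemma 2.1, its runtime is*

$$
\mathcal O\Big(B\beta\,\frac{\lambda^2}{\log\lambda}\Big).
$$

*If they are computed by any method that needs $\mathcal O(M\log M)$ operations for length $M$, the runtime bound holds with $\beta+\log\lambda$ in place of $\beta$.*

*Proof. Correctness.* If $f=0$, all transforms vanish and the output is empty. Otherwise, since $s>B$, formula (4) shows that exactly one $\nu\in I$ is congruent to $r_0$ modulo $s$, and that $\widehat A_s(r_0)=c_\nu\ne0$. Again by (4), the entry $\widehat A_{t_ls}(r_0+bs)$ equals $c_\nu$ for the one $b$ with $r_0+bs\equiv\nu\bmod t_ls$, and it vanishes for every other $b$. Step 3 therefore finds $r_l\equiv\nu\bmod t_l$.

The moduli $s,t_1,\dots,t_L$ are pairwise coprime. Each update in step 4 preserves $\tilde\omega$ modulo the old $n$ and makes it congruent to $r_l$ modulo $t_l$, so $\tilde\omega\equiv\nu\bmod n$ throughout. At the end $n=st_1\cdots t_L\ge N$, and hence $\tilde\omega=\nu$.

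The window $|\omega-\nu|<B$ of step 5 contains $I$. Any $\omega$ in this window differs from any element of $I$ by less than $2B<3s$. Thus (4) gives $\widehat A_{3s}(\omega)=c_\omega$ on the whole window, and the output is correct.

*Samples.* Step 2 takes $sT\le2BT$ samples, so Lemma 3.1 gives the sampling bound.

*Runtime.* Step 1 finds $s$ in $\mathcal O(\beta)$ operations and the primes, by trial division, in $\mathcal O(t_L^{3/2})=\mathcal O(\lambda^{3/2})$ operations. Steps 3 to 5 take $\mathcal O(s+T)$ operations, because the search for $b$ and the Euclidean algorithm each need $\mathcal O(t_l)$ for the modulus $t_l$. All these costs are within the claimed bound.

By Lemma 2.1, the $l$-th transform in step 2 costs $\mathcal O(s\log s+t_ls)=\mathcal O(B\beta t_l)$, and the same holds for $l=0$ by the radix-2 FFT. Step 2 thus costs $\mathcal O(B\beta T)$. With an $\mathcal O(M\log M)$ method it costs

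$$
\mathcal O\big(sT\log(st_L)\big)=\mathcal O\big(B(\beta+\log\lambda)T\big)
$$

instead. In both cases Lemma 3.1 completes the proof. $\square$

*Remark 1.* The bound for $T$, which is the sampling bound, implies Chebyshev's estimate $t_k=\mathcal O(k\log k)$. So an argument of the strength used in Lemma 3.1 cannot be avoided for Algorithm 1.

To see this, take $B=1$ and $N=t_1\cdots t_{2k}$ with $k\ge2$, so that $L=2k$ and $\lambda\le2k\log t_{2k}$. Then $t_{2k}\le T=\mathcal O(k^2\log^2t_{2k})$, which gives $\log t_{2k}=\mathcal O(\log k)$ and $\lambda=\mathcal O(k\log k)$. It follows that $kt_k\le T=\mathcal O(k^2\log k)$.

## 4 Conclusion

The correctness of Bittens' algorithm follows from the aliasing formula. Both complexity bounds follow from a single sum of primes, which the stopping rule and an elementary bound on the largest prime suffice to estimate.

Like the original theorem, Theorem 3.2 concerns functions that are exactly of the form (3). Lemma 2.1 uses this hypothesis in an equality test, so a general-purpose FFT remains the appropriate subroutine for noisy data. With that subroutine we obtain the operation count (2), and we claim the runtime in (1) only when $\log\lambda=\mathcal O(\beta)$.
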